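\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\pr}{\mathfrak{p}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{#1}}
\DeclareMathOperator{\re}{Re}
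\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Posterior Ties and the Limits of Drift Classification\\ in Multidimensional Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the excess risk bounds of \citet{zfl} for classifying multidimensional diffusion paths can be improved when the classes have unequal priors or different drifts at the starting point. In several one-dimensional models, separation between the classes squares the rate. We show that in higher dimensions it gives no polynomial gain. For $d\ge3$ and arbitrary priors, we construct smooth, compactly supported, well separated drifts whose posterior probabilities are \emph{exactly} equal with positive probability. For $d=2$ such ties are impossible, and the worst-case probability of a tie up to $\eps$ is $(\log\frac1\eps)^{-1+o(1)}$. As a consequence, the minimax excess risk from $N$ paths with separated $\beta$-H\"older drifts is of order $N^{-\beta/(2\beta+d)}$ for $d\ge3$, $\beta\ge1$, and equals $N^{-\beta/(2\beta+2)}(\log N)^{-1+o(1)}$ for $d=2$, $\beta>4$. The lower bounds hold in every neighbourhood of one fixed model and extend to compositional drifts. For $d\ge3$ they also cover the time discretization error.
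\end{abstract}

\section{Introduction}

In this paper, we determine the accuracy that can be reached in the supervised classification of diffusion paths in dimension $d\ge2$. Let $Y$ be a label in $\{1,\dots,K\}$ with known prior probabilities $\pr_k>0$, let $B$ be a $d$-dimensional Brownian motion independent of $Y$, and let $X=(X_t)_{t\in[0,T]}$ solve
\begin{equation}\label{eq:sde}
\mathrm dX_t=b_Y(X_t)\dd t+\mathrm dB_t,\qquad X_0=0 .
\end{equation}
The drifts $b_k:\RR^d\to\RR^d$ are unknown, bounded and Lipschitz. This is the model of \citet{zfl} with identity diffusion coefficient and a fixed starting point, so lower bounds for \eqref{eq:sde} apply to their setting.

The training set contains $N/K$ independent paths from each class. Paths are observed either continuously or at the times $t_m=m\Delta$, where $\Delta=T/M$. A classifier $\widehat g$ is judged by its excess risk $\calR(\widehat g)-\calR(g^*)$. Here $\calR(\widehat g)=\PP(\widehat g(X)\ne Y)$ includes the average over the training set, and $g^*$ is the Bayes classifier for a continuously observed path. For a plug-in classifier based on neural networks, \citet[Theorems~2.5 and~2.7]{zfl} obtain
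\begin{equation}\label{eq:zfl}
\calR(\widehat g)-\calR(g^*)\lesssim\sqrt\Delta+\phi_N^{1/2-\eta}
\end{equation}
for every $\eta>0$, where $\phi_N$ is the squared estimation rate over the compositional class of \citet{sh}. For $\beta$-H\"older drifts, $\phi_N=N^{-2\beta/(2\beta+d)}$.

Our objective is to decide whether \eqref{eq:zfl} can be improved once the classes are assumed to be clearly different.

\subsection{Literature Review and Motivation}

In dimension one, \citet{denis24} obtain the rate $\phi_N^{1/2}$ up to a subpolynomial factor, and \citet{em25} gives a lower bound of this order when no quantitative separation is imposed. Classification can be much faster than estimation if the posterior probabilities are rarely close to each other, which is the margin condition of \citet{mt} and \citet{at}. In the white noise model, \citet{ggm} show that separation of the classes implies this condition and improves the rate to $\phi_N$, up to logarithms.

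Recent work transfers this principle to scalar diffusions. \citet{dem} obtain $\phi_N^{2/3}$, up to logarithms, under a condition on the distance between the drifts. \citet{em26} states a linear margin bound and the rate $\phi_N\log^4N$ for compactly supported H\"older drifts that differ at the starting point. \citet{mr} point out that the density argument used there does not apply in all cases, and prove quadratic rates for separated Ornstein--Uhlenbeck models. They also give a time-inhomogeneous example in which the probability of a tie up to $\eps$ is at least of order $\eps\log\frac1\eps$.

These results suggest that the exponent $1/2$ in \eqref{eq:zfl} is needed only for classes that nearly coincide. We show that this is false for $d\ge2$. To our knowledge, no margin bound and no minimax rate for separated classes has been published in the multidimensional model.

The obstruction comes from potential theory. In our examples, ties arise from a nontrivial function that is harmonic along the Brownian path and vanishes near its endpoint. The closest precedent is the theorem of \citet{lyons} that finely harmonic functions need not have the unique continuation property. We need such a function to be the restriction of a globally smooth one, and this requirement is what separates $d=2$ from $d\ge3$. The construction uses successive corrections, in the spirit of \citet{wolff}, and unions of small balls that Brownian motion can avoid (see, e.g., \citealp{gg}).

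\subsection{Contribution and Organization of this Paper}

Our contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:ties} constructs exact posterior ties for smooth separated drifts when $d\ge3$. It also shows that the supremum of the probability of a $K$-fold tie is $K\min_k\pr_k$.
\item Theorem~\ref{thm:plane} shows that in the plane the probability of a tie up to $\eps$ is at most $(\log\frac1\eps)^{-1+o(1)}$, and that one smooth model attains this bound.
\item Theorem~\ref{thm:local} gives lower bounds for all classifiers in every neighbourhood of these examples. Separation does not improve the exponent of $\phi_N$ in \eqref{eq:zfl} when $d\ge2$, nor the term $\sqrt\Delta$ for Lipschitz drifts when $d\ge3$.
\item Theorem~\ref{thm:minimax} identifies the minimax rate for separated H\"older drifts. Compared with $\phi_N^{1/2}$, separation gains one logarithm when $d=2$ and nothing when $d\ge3$.
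\end{enumerate}
Section~\ref{sec:main} explains the construction and states the theorems. Section~\ref{sec:examples} defines the two examples, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\subsection{Notation}

We write $\WW$ for the Wiener measure, $\PP_k$ for the law of $X$ given $Y=k$, and $\EE_\WW$, $\EE_k$ for the corresponding expectations. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The canonical basis of $\RR^d$ is $e_1,\dots,e_d$, the coordinates of $X$ are $X^1,\dots,X^d$, and $\Ball(x,r)$ is an open ball. Since $\Delta$ is the time step, the Laplacian is written $\nabla^2$.

For $\beta\ge1$, let $j$ be the largest integer smaller than $\beta$. The H\"older norm of a function is the sum of the sup norms of its derivatives of order at most $j$ and of the $(\beta-j)$-H\"older constants of those of order $j$. The set of functions on $\RR^t$ with norm at most $R$ is $\mathcal C^\beta_t(R)$. Positive constants $c,C$ may change from line to line and never depend on $N$, $\Delta$ or $\eps$.

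\section{Construction and Minimax Analysis of Models with Posterior Ties}\label{sec:main}

Except in Theorem~\ref{thm:ties}(b), we take $K=2$ and write $\bb=(b_1,b_2)$ and $\lambda=\log(\pr_1/\pr_2)$. The priors and the horizon $T$ are arbitrary and fixed.

\begin{assumption}[Separation]\label{ass:sep}
$|\lambda|+|b_1(0)-b_2(0)|\ge\kappa$ for a given $\kappa>0$.
\end{assumption}

This assumption excludes the trivial tie, in which the priors are equal and the path never leaves a neighbourhood of the origin where the drifts agree. Our upper bounds use no other separation. Our examples are separated in a much stronger sense: $|b_1(0)-b_2(0)|$ is as large, and the Bayes risk as small, as we wish.

\subsection{Bayes classifier and margin function}

By Girsanov's theorem, $\mathrm d\PP_k/\mathrm d\WW=e^{F_k^*}$, where
\[
F_k^*=\int_0^Tb_k(X_t)\cdot\mathrm dX_t-\frac12\int_0^T|b_k(X_t)|^2\dd t .
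\]
The posterior probabilities $\pi_k^*=\PP(Y=k\mid X)$ are proportional to $\pr_ke^{F_k^*}$ \citep[Proposition~2.4]{zfl}. For two classes, the log-odds and the margin function are
\[
S=\lambda+F_1^*-F_2^*,\qquad \mu_\bb(\eps)=\PP(|S|\le\eps).
\]
The Bayes classifier is given by the sign of $S$, and $\pi_1^*-\pi_2^*=\tanh(S/2)$. A \emph{tie} is the event $\{S=0\}$.

\subsection{Construction of ties}

\paragraph{Step 1: Reduction to a potential.} We use opposite gradient drifts.

\begin{proposition}\label{prop:odds}
Let $V\in C_c^\infty(\RR^d)$ satisfy $V(0)=\lambda$, and let $b_1=-b_2=\frac12\nabla V$. Then
\[
S=V(X_T)-\frac12\int_0^T\nabla^2V(X_t)\dd t,\qquad
\calR(g^*)\le\frac12\,\EE_\WW\exp\Big(-\frac18\int_0^T|\nabla V(X_t)|^2\dd t\Big).
\]
\end{proposition}

Our potentials are supported in $\Ball(0,4)$. Put $x_\star=-6e_1$ and
\begin{equation}\label{eq:A}
A=\{X_t\in\Ball(x_\star,1)\text{ for all }t\in[T/2,T]\},
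\end{equation}
so that $\WW(A)>0$. A path in $A$ has $V(X_T)=0$. It therefore produces a tie if it avoids the set $\{\nabla^2V\ne0\}$.

\paragraph{Step 2: Making the Laplacian avoidable.} By unique continuation and Assumption~\ref{ass:sep}, $V$ cannot be harmonic on a connected open set that contains $0$ and $x_\star$. For $d\ge3$, however, Brownian motion started at $0$ hits $\Ball(x,r)$ with probability at most $(r/|x|)^{d-2}$. The next lemma moves a Laplacian into balls for which these probabilities have a small sum, without any loss of smoothness.

\begin{lemma}\label{lem:balls}
Let $d\ge3$, let $U\subset\RR^d$ be open and bounded, let $f\in C_c^\infty(U)$, and let $\gamma>0$. There exist $w\in C_c^\infty(U)$ and countably many balls $\Ball(x_i,r_i)\subset U$ such that
\[
\sum_ir_i^{d-2}\le\gamma\qquad\text{and}\qquad\nabla^2w=f\ \text{ outside }\bigcup_i\Ball(x_i,r_i).
\]
\end{lemma}

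In the plane we instead lead the path down a cusp in which $V$ is harmonic and decays doubly exponentially, and let it leave near the tip.

\subsection{Main Theorems}

The first two theorems describe the margin function.

\begin{theorem}[Exact ties]\label{thm:ties}
Let $d\ge3$.
\begin{enumerate}
\item[$(a)$] For every $v\in\RR^d$, there are smooth compactly supported drifts with $b_1=v$ and $b_2=-v$ on $\Ball(0,1)$ such that $\PP(S=0)>0$.
\item[$(b)$] Let $K\ge2$. Over all smooth compactly supported drifts for which $b_1(0),\dots,b_K(0)$ are pairwise distinct,
\[
\sup\ \PP\big(\pi_1^*=\dots=\pi_K^*\big)=K\min_k\pr_k .
\]
\end{enumerate}
\end{theorem}

In particular, the log-likelihood ratio of two smooth uniformly elliptic diffusions can have an atom at any prescribed real number.

\begin{theorem}[Margin in the plane]\label{thm:plane}
Let $d=2$.
\begin{enumerate}
\item[$(a)$] Suppose that Assumption~\ref{ass:sep} holds and that $b_1,b_2$ are $C^4$, with all derivatives of order $0,\dots,4$ bounded by $R$. For every $\eta>0$ there is $C=C(T,R,\kappa,\eta)$ such that
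\[
\mu_\bb(\eps)\le C\big(\log\tfrac1\eps\big)^{-1+\eta},\qquad0<\eps\le\tfrac12 .
\]
In particular, $\PP(S=0)=0$.
\item[$(b)$] For every $\Lambda>0$, there are smooth compactly supported drifts with $|b_1(0)-b_2(0)|\ge\Lambda$ such that $\mu_\bb(\eps)=(\log\frac1\eps)^{-1+o(1)}$ as $\eps\to0$.
\end{enumerate}
\end{theorem}

The model in (b) has no exact ties. Hence it violates even the weak margin condition $\PP(0<|\pi_1^*-\frac12|\le\eps)\le C\eps^\alpha$, for every $\alpha>0$.

We now turn to the excess risk. For a set $\mathcal P$ of drift pairs, let
\[
\MM_N(\mathcal P)=\inf_{\widehat g}\sup_{\bb\in\mathcal P}\big(\calR(\widehat g)-\calR(g^*)\big),
\]
where $\widehat g$ may use the continuous training and test paths. We write $\MM_{N,\Delta}(\mathcal P)\ge\MM_N(\mathcal P)$ for the same quantity with discrete observations. Fix $\chi\in C_c^\infty(\Ball(x_\star,2))$ with $0\le\chi\le1$ and $\chi=1$ on $\Ball(x_\star,1)$. For $\beta\ge1$, $t\in\{1,\dots,d\}$ and $\rho>0$, define the local class
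\[
\mathcal N_\bb(\beta,t,\rho)=\Big\{\big(b_1+\chi(x)f(x_1,\dots,x_t)\,e_2,\ b_2\big):f\in\mathcal C_t^\beta(\rho)\Big\}.
\]
All its members agree with $\bb$ on $\Ball(0,4)$.

\begin{theorem}[Local lower bounds]\label{thm:local}
Let $\bb$ be the pair of Example~1 if $d\ge3$, and the pair of Example~2 if $d=2$ (see Section~\ref{sec:examples}). Let $\mathcal N=\mathcal N_\bb(\beta,t,\rho)$ and $\eta>0$. There is $c>0$ such that, for all large $N$ and all small $\Delta$,
\begin{align*}
d\ge3:&\qquad\MM_N(\mathcal N)\ge cN^{-\frac\beta{2\beta+t}},\qquad
\MM_{N,\Delta}(\mathcal N)\ge c\big(N^{-\frac\beta{2\beta+t}}+\Delta^{\beta/2}\big),\\
d=2:&\qquad\MM_N(\mathcal N)\ge cN^{-\frac\beta{2\beta+t}}(\log N)^{-1-\eta}.
\end{align*}
\end{theorem}

\begin{remark}[Compositional drifts]
Every drift component in $\mathcal N$ is supported in $[-8,8]^d$ and has the form $g_1\circ g_0$. Here $g_0(x)=(x,f(x_1,\dots,x_t))$, and $g_1$ is smooth and does not depend on $f$. Thus $\mathcal N$ lies in the compositional class of \citet[Theorem~2.7]{zfl} with $q=1$, $\mathbf d=(d,d+1,1)$, $\mathbf t=(t,d+1)$, $\boldsymbol\beta=(\beta,\beta(d+1)/t)$ and a large enough radius. For this class, $\phi_N=N^{-2\beta/(2\beta+t)}$. Hence no classifier improves the exponent $1/2$ of $\phi_N$ in \eqref{eq:zfl}, even if it knows $b_2$ and knows $b_1$ outside one ball. The case $\beta=1$ shows that, for $d\ge3$, the term $\sqrt\Delta$ is sharp under the Lipschitz hypothesis of \citet[Theorem~2.5]{zfl}.
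\end{remark}

Finally, let $\mathcal P(\beta,R,\kappa)$ be the set of pairs that satisfy Assumption~\ref{ass:sep} and whose components belong to $\mathcal C^\beta_d(R)$ and are supported in $[-R,R]^d$.

\begin{theorem}[Minimax rates under separation]\label{thm:minimax}
Let $\kappa>0$ and $R\ge R_0(d,T,\beta,\kappa,\lambda)$. As $N\to\infty$,
\[
\MM_N\big(\mathcal P(\beta,R,\kappa)\big)\
\begin{cases}
\asymp N^{-\frac\beta{2\beta+d}}&\text{if }d\ge3\text{ and }\beta\ge1,\\[1mm]
=N^{-\frac\beta{2\beta+2}}\,(\log N)^{-1+o(1)}&\text{if }d=2\text{ and }\beta>4 .
\end{cases}
\]
Both rates are attained by a plug-in classifier.
\end{theorem}

\section{Examples}\label{sec:examples}

In both examples, $b_1=-b_2=\frac12\nabla V$ with $V(0)=\lambda$.

\subsection{Example 1: Constant Drifts Inside a Perforated Shell}

Let $d\ge3$ and $v\in\RR^d$. Fix $\zeta\in C_c^\infty(\Ball(0,3))$ with $\zeta=1$ on $\Ball(0,2)$, and put $V_0(x)=(\lambda+2v\cdot x)\zeta(x)$. Apply Lemma~\ref{lem:balls} with $U=\{1<|x|<4\}$, $f=\nabla^2V_0$ and $\gamma=\WW(A)/2$, and set
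\[
V=V_0-w .
\]
In the unit ball, the two classes are Brownian motions with drifts $v$ and $-v$. The Bayes risk tends to $0$ as $|v|\to\infty$, by Proposition~\ref{prop:odds} and dominated convergence. Nevertheless, we show in Appendix~\ref{app:ties} that
\begin{equation}\label{eq:ex1}
\WW(A\cap\{S=0\})\ge\WW(A)/2 .
\end{equation}

\subsection{Example 2: A Planar Cusp}

Let $d=2$, $\Lambda>0$ and $u_0=\max(10,16/T)$. We use the complex coordinates
\[
z=u_0^{-1}+x_1+\mathrm ix_2,\qquad 1/z=u+\mathrm iy,
\]
so that the origin corresponds to $(u,y)=(u_0,0)$. Let $\zeta_0:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\frac12,\infty)$. With $G(s)=e^s/s$, define
\[
V(x)=\re\Big[(\lambda+\mathrm i\Lambda)\,e^{G(u_0)-G(u+\mathrm iy)}\Big]\ \zeta_0(u_0-2-u)\ \zeta_0\big(u(|y|-\tfrac\pi2)\big)
\]
for $z\ne0$, and $V=0$ at $z=0$. Then $V$ is supported in $\Ball(0,1)$, $V(0)=\lambda$, and
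\[
|\nabla V(0)|=|\lambda+\mathrm i\Lambda|\,e^{u_0}(u_0-1)\ge\Lambda .
\]
Near the origin, $|\nabla V|$ equals $|\lambda+\mathrm i\Lambda|$ times a fixed positive function, so the Bayes risk tends to $0$ as $\Lambda\to\infty$. We show in Appendix~\ref{app:plane} that $V$ is smooth and that, for small $\eps$,
\begin{equation}\label{eq:ex2}
\WW(A\cap\{|S|\le\eps\})\ge\frac{c}{\log\frac1\eps\,(\log\log\frac1\eps)^5}.
\end{equation}

\section{Conclusion}\label{sec:conclusion}

In dimension $d\ge2$, a diffusion path can collect strong evidence for one class and later lose all of it, together with the advantage given by the prior. For smooth drifts the cancellation can be exact when $d\ge3$. When $d=2$, it can be accurate to $\eps$ with probability about $1/\log\frac1\eps$. Consequently, unequal priors, different initial drifts and a small Bayes risk do not improve the exponent obtained by \citet{zfl}. Fast rates in the multidimensional model require additional structure.

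\textbf{Limitation.} The examples are built for the given priors, and the lower bounds are worst-case over a neighbourhood. They do not exclude fast rates for typical models, or for drifts that differ at every point by a fixed amount. The upper bounds in Theorem~\ref{thm:minimax} use continuous observations. In the plane we do not identify the factor $(\log N)^{o(1)}$, and we do not know whether the logarithmic gain persists for $\beta\le4$.

\appendix
\section{Detailed Proofs}\label{app}

We use three standard facts. Besides the indicated exponents, their constants depend only on $d$, $T$ and a bound on the drift.
\begin{enumerate}
\item[(F1)] Let $\mathbb Q$ be the law of Brownian motion with a bounded measurable drift. Then $\mathrm d\mathbb Q/\mathrm d\WW$ and its inverse have moments of all orders. By H\"older's inequality, $\mathbb Q(E)\le C_\eta\WW(E)^{1-\eta}$ and $\WW(E)\le C_\eta\mathbb Q(E)^{1-\eta}$ for every event $E$ and every $\eta\in(0,1)$.
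\item[(F2)] For a bounded Lipschitz drift and $0<s\le T$, the transition density satisfies \citep{aronson}
\[
cs^{-d/2}e^{-C|x-x'|^2/s}\le p_s(x,x')\le Cs^{-d/2}e^{-c|x-x'|^2/s}.
\]
\item[(F3)] A sum of independent $[0,T]$-valued variables with total mean $\tau$ has $L^p$ norm at most $C_p(1+\tau)$, by Rosenthal's inequality.
\end{enumerate}
BDG stands for the Burkholder--Davis--Gundy inequality.

\subsection{Exact ties}\label{app:ties}

\begin{proof}[Proof of Proposition~\ref{prop:odds}]
Since $|b_1|=|b_2|$, we have $S=V(0)+\int_0^T\nabla V(X_t)\cdot\mathrm dX_t$. It\^o's formula gives the first claim. The second follows from
\[
\calR(g^*)=\EE_\WW\min_k\pr_ke^{F_k^*}\le\sqrt{\pr_1\pr_2}\ \EE_\WW e^{(F_1^*+F_2^*)/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balls}]
We replace $f$ by small bumps on a fine grid, cut off the Newtonian potential of the difference, and repeat the operation on the error created by the cutoff.

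\step{Step 1. The iteration.} Let $K_0=\supp f$. Choose $\delta\in(0,1)$ such that the closed $8\delta$-neighbourhood $K_\infty$ of $K_0$ lies in $U$. For a number $\ell\le\delta/\sqrt d$ to be fixed below, put
\[
\delta_j=2^{-j}\delta,\qquad\ell_j=2^{-(d+2)j}\ell,\qquad r_j=\ell_j^4 .
\]
Let $K_{j+1}\subset K_\infty$ be the closed $4\delta_j$-neighbourhood of $K_j$. Choose a smooth $\chi_j$ supported in $K_{j+1}$, equal to $1$ on the $2\delta_j$-neighbourhood of $K_j$, with $|\partial^\alpha\chi_j|\le C_\alpha\delta_j^{-|\alpha|}$. Fix a probability density $\varphi\in C_c^\infty(\Ball(0,1))$, and let $\Gamma$ be the fundamental solution of $\nabla^2$.

Start from $f_0=f$. Given a smooth $f_j$ supported in $K_j$, let $Q$ range over the cubes of the grid of mesh $\ell_j$ that meet $K_j$, and let $x_Q$ be their centres. These cubes lie within distance $\delta_j$ of $K_j$. Define
\[
g_j=\sum_Q\Big(\int_Qf_j\Big)\,r_j^{-d}\varphi\Big(\frac{\cdot-x_Q}{r_j}\Big),\qquad u_j=\Gamma*(f_j-g_j),
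\]
\begin{equation}\label{eq:iter}
f_{j+1}=f_j-g_j-\nabla^2(\chi_ju_j)=-2\nabla\chi_j\cdot\nabla u_j-u_j\nabla^2\chi_j .
\end{equation}
The second equality holds because $\chi_j=1$ on the support of $f_j-g_j$. Thus $f_{j+1}$ is smooth and supported in $K_{j+1}$.

\step{Step 2. Decay of the errors.} Let $a_j=\int|f_j|$. On each cube $Q$, the function $f_j-g_j$ has integral zero and $L^1$ norm at most $2\int_Q|f_j|$. A point $x$ at distance at least $2\delta_j$ from $K_j$ is at distance at least $\delta_j$ from every cube. Subtracting $\partial^\alpha\Gamma(x-x_Q)$ from the kernel on each cube therefore gives
\[
|\partial^\alpha u_j(x)|\le C_\alpha a_j\ell_j\delta_j^{1-d-|\alpha|}.
\]
The derivatives of $\chi_j$ are supported at such points. By \eqref{eq:iter},
\begin{equation}\label{eq:fj}
\|f_{j+1}\|_{C^k}\le C_ka_j\ell_j\delta_j^{-d-1-k},\qquad k\ge0,
\end{equation}
where $C_k$ does not depend on $j$ or $\ell$. In particular $a_{j+1}\le C_0|U|\,\ell\,\delta^{-d-1}2^{-j}a_j$. If $\ell$ is small enough, it follows that $a_j\le a_02^{-j(j-1)/2}$.

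\step{Step 3. Convergence.} For each $k$ we have
\[
\|g_j\|_{C^k}\le C_ka_jr_j^{-d-k},\qquad\|\chi_ju_j\|_{C^k}\le C_k\delta_j^{-k}\|f_j-g_j\|_{C^k},
\]
where the second bound uses that $\Gamma$ is locally integrable and $U$ is bounded. The factors $r_j^{-1}$ and $\delta_j^{-1}$ grow only geometrically, whereas $a_j$ decays faster than any geometric sequence. Together with \eqref{eq:fj}, this shows that $f_j\to0$ and that $\sum_jg_j$ and $w=\sum_j\chi_ju_j$ converge in every $C^k$. The function $w$ is supported in $K_\infty$, and summing \eqref{eq:iter} gives $\nabla^2w=f-\sum_jg_j$.

Finally, $g_j$ vanishes outside at most $|U|\ell_j^{-d}$ balls of radius $r_j$ contained in $U$. Since $d\ge3$,
\[
\sum_j|U|\ell_j^{-d}r_j^{d-2}=|U|\sum_j\ell_j^{3d-8}\le2|U|\ell ,
\]
which is at most $\gamma$ for small $\ell$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ex1} and of Theorem~\ref{thm:ties}]
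(a) In Example~1, $\nabla^2V$ vanishes outside the balls $\Ball(x_i,r_i)$, and $|x_i|>1$. Under $\WW$, the path hits one of these balls with probability at most $\sum_ir_i^{d-2}\le\WW(A)/2$. Proposition~\ref{prop:odds} gives \eqref{eq:ex1}. The claim follows because the law of $X$ is equivalent to $\WW$.

(b) On the event $E=\{\pi_1^*=\dots=\pi_K^*\}$ all posteriors equal $1/K$. Hence $\pr_k\ge\EE[\pi_k^*\one_E]=\PP(E)/K$ for every $k$, which is the upper bound.

For the converse, fix $\gamma\in(0,1)$ and $0<p<\min_k\pr_k$. Choose $\varrho>0$ with $\WW(|X_T|\le5\varrho)\le\gamma$. The Laplacian of $\Phi_0(x)=|x|^{2-d}\zeta(x/\varrho)$, restricted to $U=\{\varrho<|x|<4\varrho\}$, belongs to $C_c^\infty(U)$. Apply Lemma~\ref{lem:balls} to it with $\gamma(\varrho/2)^{d-2}$ in place of $\gamma$, and put $\Phi=\Phi_0-w$. This function is bounded below, equals $|x|^{2-d}$ on $\Ball(0,\varrho)$, and vanishes outside $\Ball(0,4\varrho)$.

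For $0<s<\varrho/2$, let $\Phi_s$ be a smooth function that equals $\Phi$ outside $\Ball(0,\gamma s)$ and is nonnegative inside this ball. Take distinct unit vectors $n_1,\dots,n_K$ and set
\[
u_k(x)=1+(\pr_k/p-1)\,s^{d-2}\,\Phi_s(x-sn_k),\qquad b_k=\nabla\log u_k .
\]
For small $s$ we have $u_k\ge\frac12$. Moreover $u_k=1$ outside $\Ball(0,5\varrho)$, so $b_k$ is smooth and compactly supported. At the origin, $u_k(0)=\pr_k/p$ and $b_k(0)$ is a positive multiple of $n_k$. It\^o's formula gives
\[
\pr_ke^{F_k^*}=p\,u_k(X_T)\exp\Big(-\frac12\int_0^T\frac{\nabla^2u_k}{u_k}(X_t)\dd t\Big).
\]
The function $\nabla^2u_k$ vanishes outside the balls $\Ball(sn_k,\gamma s)$ and $\Ball(x_i+sn_k,r_i)$. Their union is hit with $\WW$-probability at most $\gamma^{d-2}+\gamma\le2\gamma$. Hence $\pr_ke^{F_k^*}=p$ for all $k$ on an event $E'$ with $\WW(E')\ge1-(2K+1)\gamma$. We have $E'\subset E$ and $\PP(E')=Kp\,\WW(E')$. Letting $\gamma\to0$ and $p\uparrow\min_k\pr_k$ completes the proof.
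\end{proof}

\subsection{The margin function in the plane}\label{app:plane}

\begin{proof}[Proof of Theorem~\ref{thm:plane}(a)]
By (F1), it suffices to bound $\WW(E_\eps)$ for small $\eps$, where $E_\eps=\{|S|\le\eps\}$. We work under $\WW$. Put $H=b_1-b_2$, $m=\frac12(b_1+b_2)$ and $q=m\cdot H$, so that
\[
S=\lambda+\int_0^TH(X_t)\cdot\mathrm dX_t-\int_0^Tq(X_t)\dd t .
\]
Define also
\[
\omega=\partial_1H_2-\partial_2H_1,\qquad w=\tfrac12\dv H+q,\qquad\Upsilon=\tfrac12\nabla^2H+\nabla q=\nabla w+\tfrac12(-\partial_2\omega,\partial_1\omega).
\]
Steps~1 and~2 show that, on $E_\eps$, these three functions are small along the path and $H$ is small at its endpoint. This is a cascade in the style of \citet{norris}, driven by an integration by parts of the kind used by \citet{np}. The equations $\omega=w=0$ form a perturbed Cauchy--Riemann system. Steps~3 and~4 use this, as in Jensen's formula, to treat $\log|H(X_t)|$ as a martingale that is bounded above.

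\step{Step 1. Negligible variables.} Call a random variable $F$ \emph{negligible} if $\EE[|F|\one_{E_\eps}]\le C\eps^r$ for all $\eps\in(0,1)$, with $C,r>0$ depending only on $T$ and $R$. For families indexed by times or by intervals $I\subset[0,T]$, the constants must be uniform. Let $D$ be the Malliavin derivative, $D^*$ its adjoint, and $\|DF\|$ the norm in $L^2([0,T];\RR^2)$. We use four rules.

\smallskip
(N1) \emph{If $F$ is negligible and $\EE\|DF\|^2+\EE\|D^2F\|^2\le C$, then $\|DF\|$ is negligible.}

Indeed, $\EE(D^*DF)^2\le\EE\|DF\|^2+\EE\|D^2F\|^2$ by \citet[Proposition~1.3.1]{nualart}. With $\phi(x)=\delta\arctan(x/\delta)$, we get
\[
\tfrac12\EE\big[\|DF\|^2\one_{\{|F|\le\delta\}}\big]\le\EE\big[\phi'(F)\|DF\|^2\big]=\EE[\phi(F)D^*DF]\le C\delta .
\]
The Cauchy--Schwarz and Markov inequalities give $\EE[\|DF\|\one_{E_\eps}]\le C\delta^{1/2}+C(\eps^r/\delta)^{1/2}$. Take $\delta=\eps^{r/2}$.

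\smallskip
(N2) \emph{If $\|F_s-F_t\|_1\le C|s-t|^{1/2}$ and the integrals $\int_IF_t\dd t$ are negligible, then $F_t$ is negligible.}

Comparing $F_t$ with its average over an interval of length $\delta T$ that contains $t$ gives the bound $C\delta^{1/2}+C\eps^r/\delta$. Take $\delta=\eps^{r/2}$.

\smallskip
(N3) \emph{If $F_t$ is continuous, adapted, bounded by $C$ and negligible, then $\int_IF_t\dd t$ and $\int_IF_t\dd X_t^j$ are negligible.}

The first claim is immediate. Let $L$ be the stochastic integral. By stopping, $\WW(|L|>\delta,\langle L\rangle\le\delta^3)\le\delta$. Also $\WW(E_\eps\cap\{\langle L\rangle>\delta^3\})\le C\eps^r/\delta^3$. Thus $\EE[|L|\one_{E_\eps}]\le\delta+C(\delta+\eps^r/\delta^3)^{1/2}$. Take $\delta=\eps^{r/4}$.

\smallskip
(N4) \emph{If $\|g\|_{C^2}\le C$ and $g(X_t)$ is negligible, then $\nabla g(X_t)$ is negligible.}

By (N1), $\|Dg(X_t)\|=\sqrt t\,|\nabla g(X_t)|$ is negligible. Since $t^{-1/2}$ is integrable, so are the integrals $\int_I\nabla g(X_t)\dd t$, and (N2) applies.

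\step{Step 2. Application of the rules.} The $C^4$ bound provides the regularity required at each use of a rule. We sum over repeated indices. For $s\in[0,T]$, the derivative $D^i_sS$ is
\begin{align}
G_s^i&=H_i(X_s)+\int_s^T\partial_iH_j(X_t)\dd X_t^j-\int_s^T\partial_iq(X_t)\dd t\nonumber\\
&=H_i(X_T)+\int_s^T(\partial_iH_j-\partial_jH_i)(X_t)\dd X_t^j-\int_s^T\Upsilon_i(X_t)\dd t,\label{eq:G}
\end{align}
where the second line follows from It\^o's formula. The variable $S$ is negligible by definition. By (N1) and (N2), so is $G_s$, and in particular so is $G_T=H(X_T)$.

Differentiating the first expression for $G_0^i$ gives
\[
D_s^jG_0^i=\partial_iH_j(X_s)+\int_s^T\partial_j\partial_iH_l(X_t)\dd X_t^l-\int_s^T\partial_j\partial_iq(X_t)\dd t .
\]
The two integrals are symmetric in $(i,j)$. Hence, for $(i,j)=(1,2)$, we have $D_s^jG_0^i-D_s^iG_0^j=\omega(X_s)$. By (N1) and (N2), $\omega(X_t)$ is negligible, and by (N4) so is $\nabla\omega(X_t)$.

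Now \eqref{eq:G} and (N3) show that the integrals $\int_I\Upsilon(X_t)\dd t$ are negligible. By (N2), $\Upsilon(X_t)$ is negligible. It follows that $\nabla w(X_t)$ is negligible, and by (N4) so is $\nabla^2w(X_t)$.

Finally, (N1) applied to $H(X_T)$ shows that $\nabla H(X_T)$ is negligible, hence so is $w(X_T)$. It\^o's formula on $[t,T]$ and (N3) show that $w(X_t)$ is negligible. Therefore
\[
\Xi=|H(X_T)|+\int_0^T(|\omega|+|w|+|\Upsilon|)(X_t)\dd t
\]
is negligible, say with exponent $r$. From now on $\delta=\eps^{r/4}$, so that
\begin{equation}\label{eq:Xi}
\WW(E_\eps\cap\{\Xi>\delta^2\})\le C\eps^{r/2}.
\end{equation}

\step{Step 3. The function $\log|H|$.} On $\{H\ne0\}$, put $\varphi=\log|H|$, $n=H/|H|$ and $\Theta=2(m\cdot n)n-m$. Elsewhere put $\Theta=0$. Then $\Theta$ is bounded. We claim that, on $\{H\ne0\}$,
\begin{equation}\label{eq:logH}
\Big|\tfrac12\nabla^2\varphi-\Theta\cdot\nabla\varphi\Big|\le C\Big(1+\frac{|\omega|+|w|+|\Upsilon|}{|H|^2}\Big).
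\end{equation}
Let $J_{ij}=\partial_jH_i$, with Frobenius norm $|J|$. Then $\nabla\varphi=J^\top n/|H|$ and
\[
\tfrac12\nabla^2\varphi=\frac{n\cdot(\Upsilon-\nabla q)}{|H|}+\frac{|J|^2-2|J^\top n|^2}{2|H|^2}.
\]
For the first term, $|Jn-J^\top n|=|\omega|$ gives
\[
n\cdot\nabla q=m\cdot Jn+O(|H|)=|H|\,m\cdot\nabla\varphi+O(|\omega|+|H|).
\]
For the second, rotate the coordinates so that $n=e_1$ at the point considered. Then $J_{11}=|H|\,n\cdot\nabla\varphi$ and $\dv H=2w-2|H|\,m\cdot n$, so
\begin{align*}
|J|^2-2|J^\top n|^2&=(\dv H)(\dv H-2J_{11})+\omega(J_{21}+J_{12})\\
&=4|H|^2(m\cdot n)^2+4|H|^2(m\cdot n)(n\cdot\nabla\varphi)+O(|w|+|\omega|).
\end{align*}
This identity is where $d=2$ is used. Since $H$ is bounded, \eqref{eq:logH} follows.

\step{Step 4. A ruin estimate.} Let $\ell=\log\frac1\eps$, and take $\eps$ so small that $\delta<1/\ell<\kappa/2$ and $\eps<\kappa/4$. Define
\[
\sigma=\inf\{t:|H(X_t)|\ge1/\ell\},\qquad\tau=\inf\{t\ge\sigma:|H(X_t)|\le\delta\}.
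\]
If $\sigma>T$, then $|H(0)|<\kappa/2$, and Assumption~\ref{ass:sep} gives $|\lambda|\ge\kappa/2$. On $E_\eps\cap\{\sigma>T\}$ we thus have $|S-\lambda|\ge\kappa/4$. On this event, $S-\lambda$ agrees with its version stopped at $\sigma$, whose $L^2$ norm is at most $C/\ell$. Hence
\begin{equation}\label{eq:sigma}
\WW(E_\eps\cap\{\sigma>T\})\le C\ell^{-2}.
\end{equation}

It remains to treat $E'=\{\sigma\le T,\ \Xi\le\delta^2\}$. Let $\mathbb Q$ be the law under which $X_t+\int_0^t\Theta(X_s)\dd s$ is a Brownian motion. Then
\[
L_t=\int_{\sigma\wedge t}^{\tau\wedge t}\nabla\varphi(X_s)\cdot\big(\mathrm dX_s+\Theta(X_s)\dd s\big)
\]
is a continuous $\mathbb Q$-martingale started at $0$. On $E'$ we have $|H(X_T)|\le\delta$, so $\tau\le T$. Moreover, It\^o's formula and \eqref{eq:logH} give, on $E'$,
\[
|L_t-\varphi(X_{\tau\wedge t})+\varphi(X_\sigma)|\le C(T+\Xi/\delta^2)\le C,\qquad\sigma\le t\le T.
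\]
Thus $\sup_tL_t<\log\ell+C$ and $L_T\le\log\delta+\log\ell+C\le-c\ell$ on $E'$, for small $\eps$. By optional stopping, a continuous martingale started at $0$ reaches $-a'$ before $a$ with probability at most $a/(a+a')$. Hence $\mathbb Q(E')\le C\ell^{-1}\log\ell$. We conclude by combining this bound with (F1), \eqref{eq:Xi} and \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:ex2} and of Theorem~\ref{thm:plane}(b)]
We use the notation of Example~2.

\step{Step 1. Smoothness.} The function $V$ vanishes outside
\[
\Omega=\{u\ge u_0-\tfrac52,\ |y|\le\tfrac\pi2+\tfrac1{2u}\}.
\]
In $\Omega$, the argument of $G(u+\mathrm iy)$ is $y-\arctan(y/u)$, which is odd and increasing in $y$. Since $\arctan\frac\pi{2u}\ge\frac1u$, this argument has modulus at most $\frac\pi2-\frac1{2u}$. Hence $\re G(u+\mathrm iy)\ge ce^u/u^2$ in $\Omega$. Differentiating $V$ a fixed number of times with respect to $x$ produces factors bounded by $Ce^{Cu}$. Therefore
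\begin{equation}\label{eq:flat}
|\partial^\alpha V|\le C_\alpha\exp(-ce^u/u^2)\quad\text{in }\Omega .
\end{equation}
As $u\asymp1/|z|$ in $\Omega$, all derivatives vanish at $z=0$ faster than any power of $|z|$. So $V$ is smooth.

\step{Step 2. Descending the cusp.} For a real number $n>u_0$, let $\tau$ be the exit time of $X$ from
\[
O=\{u_0-2<u<n,\ |y|<\pi/2\}.
\]
Both cutoffs equal $1$ in $O$, so $V$ is harmonic there. The function $\psi=e^u\cos y$ is harmonic and positive in $O$, and it vanishes on the sides $|y|=\pi/2$. Optional stopping gives $\EE_\WW\psi(X_\tau)=e^{u_0}$. The end $\{u=u_0-2\}$ contributes at most $e^{u_0}/4$ to this expectation.

To control the time, we compute, with the Laplacian taken in $x$,
\[
\tfrac12\nabla^2(\psi/u)=|u+\mathrm iy|^4\,(u^{-3}-u^{-2})\,\psi\le-\psi\quad\text{in }O.
\]
Hence $(t+1/u(X_t))\psi(X_t)$ is a nonnegative supermartingale up to $\tau$, and $\EE_\WW[\tau\psi(X_\tau)]\le e^{u_0}/u_0$. As $u_0\ge16/T$, the event $\{\tau>T/4\}$ also contributes at most $e^{u_0}/4$. Since $\psi\le e^n$ in $O$, we obtain
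\[
\WW\big(\tau\le T/4,\ u(X_\tau)=n\big)\ge\tfrac12e^{u_0-n}.
\]

\step{Step 3. Leaving near the tip.} Let $\Pi=\{\re z<1/(n-1)\}$. At a point of $\Pi\cap\Omega$ we have $u+y^2/u>n-1$, so $u>n-2$. By \eqref{eq:flat}, $|\nabla^2V|\le C\exp(-ce^n/n^2)$ throughout $\Pi$.

On the event of Step~2, $X_\tau$ lies in $\Pi\cap\Ball(0,1)$, at distance at least $n^{-2}$ from $\partial\Pi$. By the reflection principle, the density at time $s$ of Brownian motion killed on $\partial\Pi$ is the free density multiplied by $1-e^{-2aa'/s}$, where $a,a'$ are the distances of the two endpoints from $\partial\Pi$. We apply this with $s=T/2-\tau\in[T/4,T/2]$. With conditional probability at least $cn^{-2}$, the path stays in $\Pi$ during $[\tau,T/2]$ and $X_{T/2}\in\Ball(x_\star,\frac12)$. It then stays in $\Ball(x_\star,1)\subset\Pi$ until $T$ with probability at least $c$. Proposition~\ref{prop:odds} yields
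\[
\WW\big(A\cap\{|S|\le C\exp(-ce^n/n^2)\}\big)\ge ce^{-n}n^{-2}.
\]
Choosing $e^n=\ell\log^3\ell$ with $\ell=\log\frac1\eps$ gives \eqref{eq:ex2}. By (F1), $\mu_\bb(\eps)\ge\ell^{-1-o(1)}$, and part (a) provides the matching upper bound.
\end{proof}

\subsection{Bounds on the excess risk}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We average the excess risk over a hypercube of perturbations, as in Assouad's method. For $\eps\in[0,1]$, let
\[
E=A\cap\{|S|\le\eps\},\qquad\mu=\PP_1(E).
\]
Here $S$, $F_1^*$ and $\PP_1$ refer to the unperturbed pair $\bb$, which vanishes on $\supp\chi$.

\step{Step 1. Reduction to the sign of a stochastic integral.} Fix a nonzero $\psi\in C_c^\infty((0,1)^t)$ with $|\psi|\le1$ and $\int\psi=0$. For $h\in(0,1)$, $a=\vartheta h^\beta$ and signs $\theta=(\theta_i)_{i\in\mathbb Z^t}$, put
\[
f_\theta=a\sum_i\theta_i\,\psi(\cdot/h-i).
\]
There is $\vartheta_0\in(0,1]$ such that $f_\theta\in\mathcal C_t^\beta(\rho)$ whenever $\vartheta\le\vartheta_0$. Write $x_{1:t}=(x_1,\dots,x_t)$ and
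\[
\psi_i(x)=\chi(x)\psi(x_{1:t}/h-i),\qquad Z_i=\int_0^T\psi_i(X_s)\dd X_s^2,\qquad Z=a\sum_i\theta_iZ_i .
\]
The $\psi_i$ have disjoint supports, and finitely many of them are nonzero. Under $\PP_1$, the $Z_i$ are terminal values of orthogonal martingales with $\sum_i\langle Z_i\rangle\le T$. The perturbed law of class $1$ has density $e^\xi$ with respect to $\PP_1$, where $\xi=Z-\frac12\langle Z\rangle$. The It\^o isometry gives $\|e^\xi-1-Z\|_2\le Ca^2$.

Given a classifier, let $\varsigma=1$ if it predicts class $1$ and $\varsigma=-1$ otherwise. Conditionally on the training set, its excess risk in the model $\theta$ equals $\pr_1\EE_1[(\varsigma(e^{-S}-e^\xi))_+]$. Let $\bar\EE$ denote expectation when $\theta$ is uniform, the training set is drawn from the model $\theta$, and $X\sim\PP_1$ is independent of both. We restrict the expectation to $E$ and use $(-\varsigma Z)_+=\frac12(|Z|-\varsigma Z)$. The average excess risk is then at least
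\begin{equation}\label{eq:reduction}
\frac{\pr_1}2\Big(\bar\EE[\one_E|Z|]-\bar\EE[\one_E\,\varsigma Z]\Big)-C(\eps+a^2).
\end{equation}

\step{Step 2. The size of $Z$ on $E$.} We first show that, under $\PP_1$,
\begin{equation}\label{eq:lln}
\Big\|\sum_iZ_i^2-\bar\Psi\int_0^T\chi^2(X_s)\dd s\Big\|_2\le C\sqrt h,\qquad\bar\Psi=\int\psi^2 .
\end{equation}
Each $\psi_i$ is supported in a slab of width $h$. By (F2), the expected time spent in this slab is at most $Ch$, from any starting point. The Markov property gives $\EE_1\langle Z_i\rangle^2\le Ch\,\EE_1\langle Z_i\rangle$. The variables $Z_i^2-\langle Z_i\rangle$ are orthogonal, so BDG yields
\[
\Big\|\sum_i\big(Z_i^2-\langle Z_i\rangle\big)\Big\|_2^2\le C\sum_i\EE_1\langle Z_i\rangle^2\le Ch .
\]
Next, $\sum_i\psi_i^2(x)=\chi^2(x)\Psi(x_{1:t}/h)$, where $\Psi$ is the periodic extension of $\psi^2$. Let $\Phi$ be a smooth periodic solution of $\frac12\nabla^2\Phi=\Psi-\bar\Psi$, and put $g(x)=h^2\chi^2(x)\Phi(x_{1:t}/h)$. Then $|g|+|\nabla g|\le Ch$ and $\frac12\nabla^2g=\sum_i\psi_i^2-\bar\Psi\chi^2+O(h)$. It\^o's formula for $g$ gives $\|\sum_i\langle Z_i\rangle-\bar\Psi\int_0^T\chi^2(X_s)\dd s\|_2\le Ch$, which proves \eqref{eq:lln}.

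On $A$ we have $\int_0^T\chi^2(X_s)\dd s\ge T/2$. Khintchine's inequality in $\theta$, followed by \eqref{eq:lln} and Chebyshev's inequality, gives
\begin{equation}\label{eq:size}
\bar\EE[\one_E|Z|]\ge ca\,\EE_1\Big[\one_E\Big(\sum_iZ_i^2\Big)^{1/2}\Big]\ge ca(\mu-Ch).
\end{equation}

\step{Step 3. The bounds in $N$.} Take $h=N^{-1/(2\beta+t)}$ and $\eps=1/N$, and fix $p\ge2$. Let $X^{(n)}$ be the training paths of class $1$, and put
\[
L_i=a\sum_n\int_0^T\psi_i(X_s^{(n)})\dd X_s^{(n),2},\qquad Q_i=a^2\sum_n\int_0^T\psi_i^2(X_s^{(n)})\dd s .
\]
As a function of $\theta$, the likelihood of the training set is proportional to $\prod_ie^{\theta_iL_i}$. Hence the posterior mean of $\theta_i$ is $m_i=\tanh L_i$.

The support of $\psi_i$ has volume at most $Ch^t$ and lies at distance at least $4$ from the origin. By (F2) and (F3), $\|Q_i\|_p\le C_pa^2Nh^t=C_p\vartheta^2$. Given $\theta$, the variable $L_i-\theta_iQ_i$ is the terminal value of a martingale with bracket $Q_i$. Thus $\|m_i\|_p\le\|L_i\|_p\le C_p\vartheta$. We apply BDG conditionally on the training set, and then Minkowski's inequality conditionally on $X$, to get
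\[
\Big\|\sum_im_iZ_i\Big\|_p\le C_p\Big\|\sum_im_i^2\langle Z_i\rangle\Big\|_{p/2}^{1/2}\le C_p\vartheta .
\]
Since $\varsigma$ depends only on $X$ and the training set, H\"older's inequality gives
\[
\bar\EE[\one_E\,\varsigma Z]=a\,\bar\EE\Big[\one_E\,\varsigma\sum_im_iZ_i\Big]\le C_p\,a\,\vartheta\,\mu^{1-1/p}.
\]
Choose $\vartheta=c_p\mu^{1/p}$ with $c_p$ small. As $\eps+a^2\le2h^{\beta+1}$, the bounds \eqref{eq:reduction} and \eqref{eq:size} yield
\[
\MM_N(\mathcal N)\ge c\,\mu^{1+1/p}h^\beta-Ch^{\beta+1}.
\]
In Example~1, $\mu$ is bounded below by \eqref{eq:ex1}. In Example~2, \eqref{eq:ex2} and (F1) give $\mu\ge(\log N)^{-1-o(1)}$, and we take $p>1/\eta$. This proves both bounds on $\MM_N$.

\step{Step 4. The bound in $\Delta$.} Let $d\ge3$. We may take $t=1$, since the classes increase with $t$. Take $\eps=0$, so that $\mu>0$ is fixed. Take also $\vartheta=\vartheta_0$ and $h=\nu\sqrt\Delta$, with $\nu\in(0,1)$ to be chosen. Let $\mathcal G=\sigma(X_{t_0},\dots,X_{t_M})$. We condition on $\theta$ and on the training set, so that $\varsigma$ is $\mathcal G$-measurable, and we work under $\WW$. As in \citet{cc}, we compute the part of the stochastic integral that is determined by the grid.

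Replacing $\chi(X_s)$ by $\chi(X_{t_m})$ on each interval $[t_m,t_{m+1})$ changes $Z$ by at most $Ca\sqrt\Delta$ in $L^2$. The coordinates of $X$ are independent, so the modified integral has conditional expectation
\begin{equation}\label{eq:cond}
\sum_m\chi(X_{t_m})\,c_m\,(X^2_{t_{m+1}}-X^2_{t_m}),\qquad c_m=\frac1\Delta\int_{t_m}^{t_{m+1}}\EE_\WW[f_\theta(X_s^1)\mid\mathcal G]\dd s .
\end{equation}
Given $\mathcal G$, the variable $X_s^1$ is Gaussian with variance $v_s=(s-t_m)(t_{m+1}-s)/\Delta$. Since $\int\psi=0$, the function $f_\theta$ has a primitive bounded by $ah$. Integration by parts gives $|\EE_\WW[f_\theta(X_s^1)\mid\mathcal G]|\le ah/\sqrt{v_s}$, and so $|c_m|\le\pi a\nu$. The $c_m$ depend only on $X^1$, so the terms in \eqref{eq:cond} are orthogonal. Therefore
\[
\|\EE_\WW[Z\mid\mathcal G]\|_2\le Ca(\nu+\sqrt\Delta).
\]

Let $\varpi=e^{F_1^*}\one_E$, a fixed element of $L^2(\WW)$. Then $\|\varpi-\EE_\WW[\varpi\mid\mathcal G]\|_2\to0$ as $\Delta\to0$, because bounded continuous functionals are dense in $L^2(\WW)$ and polygonal interpolations converge uniformly. Hence
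\[
\EE_\WW[\varpi\varsigma Z]\le\|\varpi-\EE_\WW[\varpi\mid\mathcal G]\|_2\|Z\|_2+\|\varpi\|_2\|\EE_\WW[Z\mid\mathcal G]\|_2\le a\big(C\nu+o(1)\big),
\]
uniformly in $\theta$ and $\varsigma$. The same bound then holds for $\bar\EE[\one_E\,\varsigma Z]$. For a small fixed $\nu$ and all small $\Delta$, the bounds \eqref{eq:reduction} and \eqref{eq:size} give $\MM_{N,\Delta}(\mathcal N)\ge ca\ge c\Delta^{\beta/2}$, for every $N$. Together with $\MM_{N,\Delta}\ge\MM_N$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Take Example~1 with $|v|=\kappa$, or Example~2 with $\Lambda=\kappa$. For large $R$ we have $\mathcal N_\bb(\beta,d,1)\subset\mathcal P(\beta,R,\kappa)$, so the lower bounds follow from Theorem~\ref{thm:local}. For the upper bounds we use a standard piecewise polynomial estimator. We include its analysis because no logarithm may be lost.

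\step{Step 1. Drift estimation.} Partition $[-R,R]^d$ into cubes of side $h\asymp N^{-1/(2\beta+d)}$. Fix a class $k$ with training paths $X^{(n)}$, a coordinate $i$, and a cube $Q$ with centre $x_Q$. Let $U(x)$ be the vector of monomials of degree less than $\beta$ in $(x-x_Q)/h$, multiplied by $\one_Q(x)$. Define
\[
\widehat\Sigma=\sum_n\int_0^TUU^\top(X_s^{(n)})\dd s,\qquad\widehat y=\sum_n\int_0^TU(X_s^{(n)})\dd X_s^{(n),i}.
\]
On $Q$, let $\widehat b_k^i$ be $U^\top\widehat\Sigma^{-1}\widehat y$ truncated to $[-R,R]$, or $0$ if $\widehat\Sigma$ is singular. Outside $[-R,R]^d$, put $\widehat b_k=0$.

Let $\widehat\tau$ be the total time spent in $Q$ by these paths, and let $\tau=\EE\widehat\tau$. By (F2), the occupation density $\int_0^Tp_s(0,x)\dd s$ is comparable on $[-R,R]^d$ to $|x|^{2-d}$ if $d\ge3$, and to $\log(2+1/|x|)$ if $d=2$. In both cases it is bounded below, and its infimum over $Q$ is at least a constant times its mean over $Q$. Hence $\tau\ge cNh^d\ge ch^{-2\beta}$ and $\EE\widehat\Sigma\succeq c\tau I$.

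Each entry of $\widehat\Sigma$ is a sum of bounded independent variables with total variance at most $C\tau$. By Bernstein's inequality, $\widehat\Sigma\succeq c\tau I$ outside an event of probability at most $Ce^{-c\tau}$. When this matrix inequality holds, a Taylor expansion of $b_k^i$ at $x_Q$ gives, for $x\in Q$,
\[
|\widehat b_k^i(x)-b_k^i(x)|\le Ch^\beta+\frac C\tau\Big(h^\beta\widehat\tau+\Big|\sum_n\int_0^TU(X_s^{(n)})\dd B_s^{(n),i}\Big|\Big).
\]
By (F3) and BDG, $\|\widehat\tau\|_p\le C_p\tau$, and the martingale has $L^p$ norm at most $C_p\sqrt\tau$. On the exceptional event the error is at most $2R$. Thus, uniformly over $\mathcal P(\beta,R,\kappa)$,
\[
\sup_x\|\widehat b_k(x)-b_k(x)\|_p\le C_ph^\beta,\qquad p\ge2 .
\]

\step{Step 2. The plug-in classifier.} Define $\widehat S$ like $S$, with $\widehat b_k$ in place of $b_k$, and classify by the sign of $\widehat S$. The test path is independent of the training set and all drifts involved are bounded. By BDG and Minkowski's inequality, $\|\widehat S-S\|_p\le C_ph^\beta$. Since $|\pi_1^*-\pi_2^*|\le|S|$,
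\[
\calR(\widehat g)-\calR(g^*)\le\EE\big[|S|\one_{\{|S|\le|\widehat S-S|\}}\big]\le Ch^\beta ,
\]
which is the claim for $d\ge3$.

For $d=2$, we split the same expectation according to whether $|S|\le\eps$. This gives
\[
\calR(\widehat g)-\calR(g^*)\le\|\widehat S-S\|_p\,\mu_\bb(\eps)^{1-1/p}+\eps^{-1}\|\widehat S-S\|_2^2 .
\]
Since $\beta>4$, Theorem~\ref{thm:plane}(a) holds uniformly over $\mathcal P(\beta,R,\kappa)$. Taking $\eps=h^{\beta/2}$ and $p$ large gives the bound $C_\eta h^\beta(\log N)^{-1+\eta}$ for every $\eta>0$.
\end{proof}

\end{document}
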